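# Size and Conservatism of Recursive LMI-based Data-Driven Predictive Control under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noise-free data, a predictive controller can be computed from a linear matrix inequality (LMI) whose size is independent of the number of samples and which absorbs new samples without loss. We study what this property costs when every sample carries bounded noise. We consider deterministic schemes that recursively enclose the systems consistent with the data in a set described by an LMI of size $M$. A scheme has conservatism at most $\kappa$ if its enclosure admits a controller with a quadratic certificate whenever the full data would do so under a $\kappa$ times larger noise bound. Take $n$ states and $n$ inputs, with $n$ large and $n^3\le M\le 2^{cn}$. In the worst case over data of any length and amplitude, the least conservatism satisfies
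$$
c\,\frac{n}{\log M}\le\log\kappa\le C\,\frac{n(\log\log M)^2}{\log M}
$$
with absolute constants $c,C>0$. Polynomial size therefore forces conservatism $2^{\Omega(n/\log n)}$, although $\sqrt{3n}$ is attainable offline. The upper bound comes from an explicit update, in exact arithmetic, and a semidefinite program. The lower bound uses data with a very high signal-to-noise ratio, which is unavoidable.

## 1. Introduction

Model predictive control (MPC) in the LMI form of Kothare et al. (1996) computes a feedback gain, an invariant ellipsoid and a cost bound from one convex program. Nguyen et al. (2023) derived a data-driven version within the informativity framework of van Waarde et al. (2020). Its main attraction is that the data enter only through their Gram matrix. The program does not grow with the data length $T$, and an online measurement is added by a rank-one update. Their data are noise-free, and they name additive bounded noise as future work.

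When each noise sample is bounded, two approaches are common. The first sums the bounds into an energy bound and applies the matrix S-lemma (van Waarde et al., 2022). The size stays fixed, but additional data can make the design infeasible. The second assigns a multiplier to each sample (Bisoffi et al., 2021; Xie et al., 2024, 2026), so the program grows with $T$. Between them lie sliding windows, sample selection and recursive bounding sets, which go back at least to Fogel and Huang (1982). This raises the question of how well any recursive method of fixed size can do.

The closest results come from streaming geometry. In fixed dimension, the convex hull of a stream can be approximated to any accuracy with memory independent of $T$ (Chan, 2006, building on Agarwal et al., 2004). That memory is exponential in the dimension. Woodruff and Yasuda (2022) and Makarychev et al. (2022) use polynomial memory, but their accuracy depends on the bit length or conditioning of the data. The lower bounds known to us for polynomial memory, such as that of Agarwal and Sharathkumar (2015), count bits and give a loss that is polynomial in the dimension.

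In this paper, we determine the trade-off between size and conservatism when neither may depend on the length or amplitude of the data, up to a factor $(\log\log M)^2$ in the exponent. There are two main results.

- We give a recursive update for any numbers of states and inputs. With $p$ the dimension of a sample and any $k\le p$, it stores $p(2k)^{O(k)}$ vectors and loses a factor $(2k)^{O(p/k)}$.
- We show that, with as many inputs as states, no deterministic recursive enclosure by LMI-representable sets does substantially better. Constant losses can be made to multiply about $n/\log M$ times, along a single trajectory of the plant $x^+=2x+u$.

The second result is a worst-case statement. If the signal-to-noise ratio and the plant are bounded, a known selection rule loses only about $\sqrt p$ (Remark 4).

Section 2 sets up the problem. Section 3 gives the MPC design for a compressed data set, and Section 4 constructs the compression recursively. Section 5 proves the lower bound and the trade-off. An example and conclusions follow in Sections 6 and 7.

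Norms are Euclidean or spectral. We write $\operatorname{aco}\mathcal S$ for the convex hull of $\mathcal S\cup-\mathcal S$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Data informativity under bounded noise

The data are a trajectory of length $T$ of
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad \|w(t)\|\le\varepsilon, \tag{1}
$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The bound $\varepsilon>0$ is known and $A,B$ are not. Put $p=2n+m$ and
$$
s_t=\begin{bmatrix}x(t+1)\\-x(t)\\-u(t)\end{bmatrix}\in\mathbb R^p,\qquad \mathcal D=\{s_0,\dots,s_{T-1}\}.
$$
We identify a system with $\Theta=[I\ \ A\ \ B]$. The systems consistent with a set $\mathcal S\subset\mathbb R^p$ at noise level $\varepsilon$ form the set
$$
\Sigma_{\mathcal S}(\varepsilon)=\{\Theta:\ \|\Theta s\|\le\varepsilon\text{ for all }s\in\mathcal S\}.
$$
A finite nonempty set $\mathcal S$ is a *$\kappa_0$-summary* of $\mathcal D$ if $\mathcal S\subseteq\operatorname{aco}\mathcal D\subseteq\kappa_0\operatorname{aco}\mathcal S$. In that case, for every $\varepsilon$,
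$$
\Sigma_{\mathcal D}(\varepsilon)\subseteq\Sigma_{\mathcal S}(\varepsilon)\subseteq\Sigma_{\mathcal D}(\kappa_0\varepsilon). \tag{2}
$$

The control task is that of Nguyen et al. (2023). It is specified by an initial state $x_0$, weights $Q,R\succ0$, and constraints $c_ix+d_iu\le1$, $i=1,\dots,r$.

**Definition 1.** A *certificate* for a set $\Sigma$ of systems is a triple $(N,L,\alpha)$ with $N\succ0$ and $\alpha>0$ such that $K=LN^{-1}$ and $P=\alpha N^{-1}$ satisfy
$$
x_0^\top N^{-1}x_0\le1,\qquad (c_i+d_iK)N(c_i+d_iK)^\top\le1\quad(i=1,\dots,r), \tag{3}
$$
$$
(A+BK)^\top P(A+BK)-P+Q+K^\top RK\prec0\quad\text{for all }\Theta\in\Sigma. \tag{4}
$$
The data are *informative at level $\varepsilon'$* if $\Sigma_{\mathcal D}(\varepsilon')$ has a certificate.

For each system in $\Sigma$, the undisturbed closed loop under $u=Kx$ is then asymptotically stable. From $x_0$, it satisfies the constraints and has quadratic cost at most $\alpha$.

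We say that a set has *size at most $M$* if it equals $\{\theta:\exists\,\xi\in\mathbb R^M,\ \mathcal L(\theta,\xi)\succeq0\}$ for an affine map $\mathcal L$ into the symmetric $M\times M$ matrices.

**Definition 2.** A *recursive scheme of size $M$* produces sets of systems $\hat\Sigma_t$, each of size at most $M$. The set $\hat\Sigma_0$ contains all systems, and
$$
\hat\Sigma_{t+1}\supseteq\hat\Sigma_t\cap\Sigma_{\{s_t\}}(\varepsilon). \tag{5}
$$
Subject to (5), $\hat\Sigma_{t+1}$ may be any deterministic function of $s_0,\dots,s_t$.

The *conservatism* of the scheme is the infimum of all $\kappa\ge1$ with the following property. For every control task and every trajectory of a system (1), informativity at level $\kappa\varepsilon$ implies that $\hat\Sigma_T$ has a certificate.

Condition (5) says that a system is excluded only on the evidence of the stored set and the new sample. It covers Gram matrix updates with or without forgetting, sliding windows, sample selection, and recursive outer bounding by ellipsoids, polytopes or zonotopes. Computation is not restricted.

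**Problem 1.** For $m=n$, determine the infimum $\kappa^*(n,M)$ of the conservatism of recursive schemes of size $M$.

We use two known results. Let $E=[I_n\ \ 0]^\top\in\mathbb R^{p\times n}$. For $G\succeq0$, let $\mathcal E_G=\{\Theta:\Theta G\Theta^\top\preceq\varepsilon^2I\}$.

**Lemma 1** (strict matrix S-lemma; van Waarde et al., 2023). Let $\mathcal E_G$ be nonempty. Let $\Pi\in\mathbb R^{p\times p}$ be symmetric, with negative semidefinite lower right block of order $n+m$. If $\Theta\Pi\Theta^\top\succ0$ on $\mathcal E_G$, then there are $\tau\ge0$ and $\eta>0$ with
$$
\Pi+\tau(G-\varepsilon^2EE^\top)\succeq\eta EE^\top .
$$

**Lemma 2** (Kiefer and Wolfowitz, 1960). For every finite nonempty $\mathcal S\subset\mathbb R^p$, some convex combination $G$ of the matrices $ss^\top$, $s\in\mathcal S$, satisfies $ss^\top\preceq pG$ for all $s\in\mathcal S$.

## 3. LMI-based data-driven MPC from a summary

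We first pass from a summary to a controller by the usual multiplier argument. Put
$$
\Psi=\begin{bmatrix}Q^{1/2}N\\R^{1/2}L\end{bmatrix},\qquad Y=\begin{bmatrix}0\\N\\L\end{bmatrix}\in\mathbb R^{p\times n}.
$$

**Theorem 1.** Let $\mathcal D$ be generated by (1), and let $\mathcal S$ be a $\kappa_0$-summary of it. Consider minimizing $\alpha$ over $N=N^\top$, $L$, $\alpha$, $\eta>0$ and $\tau_s\ge0$, subject to
$$
\begin{bmatrix}1&x_0^\top\\x_0&N\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}1&c_iN+d_iL\\(c_iN+d_iL)^\top&N\end{bmatrix}\succeq0\quad(i=1,\dots,r), \tag{6a}
$$
$$
\begin{bmatrix}N&\Psi^\top\\\Psi&\alpha I\end{bmatrix}\succ0, \tag{6b}
$$
$$
\begin{bmatrix}E(N-\eta I)E^\top+\sum_{s\in\mathcal S}\tau_s(ss^\top-\varepsilon^2EE^\top)&Y&0\\Y^\top&N&\Psi^\top\\0&\Psi&\alpha I\end{bmatrix}\succeq0. \tag{6c}
$$
Every feasible point gives a certificate for $\Sigma_{\mathcal S}(\varepsilon)$, and hence for the true system. Conversely, every certificate for $\Sigma_{\mathcal D}(\sqrt p\,\kappa_0\varepsilon)$ extends to a feasible point with the same $(N,L,\alpha)$.

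**Proof.** By Schur complements, (6b) means $\alpha>0$ and $\Omega:=N-\Psi^\top\Psi/\alpha\succ0$, and (6a) is equivalent to (3). Multiplying (4) by $N$ on both sides turns it into
$$
\Omega\succ(AN+BL)^\top N^{-1}(AN+BL).
$$
This is equivalent to $\Omega\succ0$ together with
$$
\Theta\Pi\Theta^\top\succ0,\qquad \Pi:=ENE^\top-Y\Omega^{-1}Y^\top .
$$
Under (6b), condition (6c) reads
$$
\Pi+\sum_s\tau_s(ss^\top-\varepsilon^2EE^\top)\succeq\eta EE^\top. \tag{7}
$$
Since $\Theta E=I$, inequality (7) gives $\Theta\Pi\Theta^\top\succeq\eta I$ on $\Sigma_{\mathcal S}(\varepsilon)$. This proves the first claim.

For the converse, take $G$ from Lemma 2. By (2),
$$
\Sigma_{\mathcal D}(\varepsilon)\subseteq\mathcal E_G\subseteq\Sigma_{\mathcal S}(\sqrt p\,\varepsilon)\subseteq\Sigma_{\mathcal D}(\sqrt p\,\kappa_0\varepsilon). \tag{8}
$$
Thus $\mathcal E_G$ is nonempty, and the given certificate is valid on it. Lemma 1 yields (7), with $\tau_s$ equal to $\tau$ times the weight of $s$ in $G$. ∎

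**Remark 1.** If all data are available at once, take $\mathcal S=\mathcal D$ in (8). The set $\mathcal E_G$ has size at most $n+p$ and loses only a factor $\sqrt p$. The much larger losses in Section 5 are thus caused by recursion.

## 4. Recursive data-driven MPC with bounded memory

We now maintain a summary online by eliminating $k$ coordinates at a time. The outer structure is a block form of pairwise pivoting (Sorensen, 1985). Grids and the retirement of old epochs appear in Chan (2006), and the determinant exchange argument is that of barycentric spanners (Awerbuch and Kleinberg, 2008). What we need in addition is that a sample is replaced by a proxy only $O(k\log 2k)$ times at fixed accuracy, however long the stream is.

**Lemma 3.** Let $\pi:\mathbb R^p\to\mathbb R^k$ be linear and let $0<\delta\le1$. Let $J=O(k\log(2k/\delta))$ be the least positive integer with
$$
J\ge3+2k\log_2(96kJ/\delta).
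$$
There is a deterministic procedure that reads a stream in $\mathbb R^p$, stores at most $(2k/\delta)^{Ck}$ of its inputs, and emits vectors in $\ker\pi$. Each emitted vector lies in the absolutely convex hull of the vectors stored at that moment. At all times, every linear functional $f$ satisfies
$$
\max_{\rm inputs}|f|\le(1+\delta)\Big(\max_{\rm stored}|f|+3J\max_{\rm emitted}|f|\Big), \tag{9}
$$
where an empty maximum is zero.

**Proof.** Put $\sigma=\delta/(16J)$. Let $H$ be the absolutely convex hull of the projections $\pi s$ of the currently stored vectors. Let $H_t$ be that of the first $t$ inputs; it is used only in the analysis.

*The procedure.* The stored vectors are arranged in a list of groups, oldest first. Each group has a fixed matrix $Z\in\mathbb R^{k\times k}$. Its members carry distinct labels from the grid
$$
(\sigma/k)\mathbb Z^k\cap[-4k,4k]^k.
$$
Rounding a point of the cube toward zero onto this grid changes it by at most $\sigma$ in the 1-norm. When the $t$-th input $s$ arrives, do the following.

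1. Store $s$. Among the projected stored vectors, choose a basis of their span with maximal absolute determinant. Pad it with zero columns to form $Z$. By Cramer's rule, $H\subseteq Z[-1,1]^k$. Append a new group with matrix $Z$ and single member $s$. Its label is the rounding of some $\zeta\in[-1,1]^k$ with $\pi s=Z\zeta$.

2. Look for a group, in position $j\ge2$, all of whose members $s$ satisfy
$$
\pi s\in Z_{j-1}[-4k,4k]^k+\sigma H. \tag{10}
$$
If there is none, wait for the next input. Otherwise, compute a new label for each member by rounding its coefficient vector in (10).

3. Move these members to group $j-1$, one at a time. If the new label of $s$ is already held there by a vector $s'$, choose
$$
e\in8\sigma\operatorname{aco}\{\text{stored vectors}\}\quad\text{with}\quad\pi e=\pi s-\pi s', \tag{11}
$$
emit $(s-s'-e)/3$, and delete $s$. We call $s'$ the *successor* of $s$. When group $j$ is empty, remove it and return to Step 2.

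We prove three assertions together, by induction over the individual operations: the choice (11) is possible, (9) holds, and there are at most $J$ groups. Applying (9) to functionals that factor through $\pi$ gives
$$
H\subseteq H_t\subseteq2H. \tag{12}
$$

*The choice (11) is possible.* The columns of every group matrix lie in $H_t$, and $H_t$ increases with $t$. Hence a member $s$ with label $\zeta$ in a group with matrix $Z$ satisfies $\pi s-Z\zeta\in2\sigma H_t$. The same holds for the new labels in Step 2. Two vectors with the same label therefore satisfy $\pi s-\pi s'\in4\sigma H_t\subseteq8\sigma H$.

*Inequality (9).* Denote its three maxima by $W$, $W_{\rm s}$ and $W_{\rm e}$. A deleted vector and its successor satisfy
$$
|f(s)|\le|f(s')|+8\sigma W+3W_{\rm e}.
$$
If $s$ is deleted from position $j$, its successor is then in position $j-1$. The position of a stored vector never increases. Following successors from any input thus reaches a stored vector in fewer than $J$ steps. It follows that
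$$
W\le W_{\rm s}+\tfrac\delta2W+3JW_{\rm e},
$$
which gives (9) because $(1-\delta/2)^{-1}\le1+\delta$.

*The number of groups.* Suppose that Step 2 stops with $q\ge2$ groups, opened at times $t_1<\dots<t_q$. Then $H\neq\{0\}$. For $j<q$, all members of group $j$ arrived before $t_{j+1}$, because only adjacent groups are merged. Define
$$
\mathcal B_j=H_{t_j}+\frac{\sigma}{2k}H.
$$
By (12), these are increasing symmetric convex bodies in $\operatorname{span}H$, lying between $\frac\sigma{2k}H$ and $3H$. Also, (12) at time $t_j$ gives $H_{t_j}\subseteq Z_j[-2,2]^k$.

For $2\le j<q$, some member $s$ of group $j$ violates (10). Consequently,
$$
\pi s\notin2k\mathcal B_{j-1},\qquad \pi s\in\mathcal B_{j+1}.
$$
Let $\Delta_j$ be the largest absolute determinant of a basis of $\operatorname{span}H$ taken from $\mathcal B_j$. Expand $\pi s$ in a basis attaining $\Delta_{j-1}$. The coefficients have 1-norm above $2k$, so one of them exceeds $2$ in modulus. Exchanging that basis vector for $\pi s$ shows $\Delta_{j+1}>2\Delta_{j-1}$.

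Since $\Delta_q/\Delta_1\le(6k/\sigma)^k$, we obtain
$$
q\le2+2k\log_2(6k/\sigma)\le J-1.
$$
The next input adds one group, which completes the induction.

At most $J(8k^2/\sigma+1)^k\le(2k/\delta)^{Ck}$ vectors are stored. The claims about emitted vectors follow from (11) and $2+8\sigma\le3$. ∎

**Theorem 2.** Let $n,m\ge1$, $1\le k\le p$ and $0<\delta\le1$, and let $J$ be as in Lemma 3. In exact arithmetic, one can maintain a $\kappa_0$-summary $\mathcal S_t$ of the first $t$ samples with
$$
|\mathcal S_t|\le p\,(2k/\delta)^{Ck},\qquad \kappa_0=(1+\delta)(7J)^{\lceil p/k\rceil-1},
$$
for all data and all $t\ge1$. The sets $\hat\Sigma_t=\Sigma_{\mathcal S_t}(\varepsilon)$ form a recursive scheme of size $(n+1)p(2k/\delta)^{Ck}$ and conservatism at most $\kappa_0$. Program (6) is feasible whenever the data so far are informative at level $\sqrt p\,\kappa_0\varepsilon$.

**Proof.** Split the coordinates into $b=\lceil p/k\rceil$ blocks of at most $k$ entries. Run $b$ copies of Lemma 3, where copy $i$ projects onto block $i$. The first copy reads the samples, and copy $i+1$ reads the vectors emitted by copy $i$. The vectors emitted by copy $i$ vanish on the first $i$ blocks, so the last copy emits only zeros.

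Let $\mathcal S_t$ consist of all stored vectors, with $\mathcal S_0=\emptyset$. Then $\mathcal S_{t+1}\subseteq\operatorname{aco}(\mathcal S_t\cup\{s_t\})$. This gives (5), and shows that $\mathcal S_t$ lies in the absolutely convex hull of the samples.

Let $|f|\le1$ on $\mathcal S_t$, and let $W_i$ be the maximum of $|f|$ over the inputs of copy $i$. By (9),
$$
W_b\le1+\delta,\qquad W_i\le(1+\delta)(1+3JW_{i+1}).
$$
Induction gives $W_i\le(1+\delta)(7J)^{b-i}$. By separation, all samples lie in $\kappa_0\operatorname{aco}\mathcal S_t$.

Each condition $\|\Theta s\|\le\varepsilon$ is an LMI of order $n+1$. The remaining claims follow from (2) and Theorem 1. ∎

**Remark 2.** Besides $\mathcal S_t$, the update keeps only the labels and group matrices, so its whole memory, counted in real numbers, is independent of $T$. It uses neither $\varepsilon$ nor the control task. The inclusions (2) can therefore serve other design objectives. They also apply to the other two classes of Nguyen et al. (2023). For polytopic systems, one keeps a summary for each vertex. For Lur'e systems, one appends the measured nonlinearity to $s_t$.

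## 5. Limits of recursive data-driven MPC

The lower bound uses only three properties of sets of bounded size. They are convex, their size is preserved by affine substitutions, and they cut out few subsets of a finite set.

**Lemma 4.** Let $M\ge n\ge2$ and let $\mathcal Y\subset\mathbb R^n$ be finite. The subsets of $\mathbb R^n$ of size at most $3M$ have at most $(|\mathcal Y|+1)^{M^C}$ distinct intersections with $\mathcal Y$.

**Proof.** A symmetric matrix $X$ is positive semidefinite exactly when all coefficients of $\det(zI+X)$ are nonnegative. Membership is thus an existential formula with $3M$ quantified variables and $3M$ inequalities of degree at most $6M$. Its $M^{O(1)}$ free variables are the point and the coefficients of $\mathcal L$.

Quantifier elimination (Renegar, 1992) gives an equivalent Boolean combination of $2^{M^{O(1)}}$ polynomial inequalities of degree $2^{M^{O(1)}}$. A family defined by a Boolean combination of $a$ inequalities of degree at most $d$, with $\nu$ real parameters, has VC dimension at most $2\nu\log_2(8eda)$ (Goldberg and Jerrum, 1995). Here this is $M^{O(1)}$. Finally, a family of VC dimension $V$ has at most $(|\mathcal Y|+1)^V$ intersections with $\mathcal Y$ (Sauer, 1972). ∎

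Among many nearly orthogonal constraints, a small set must forget one. This idea is familiar from streaming lower bounds (Agarwal and Sharathkumar, 2015). We iterate it: each constraint is itself imposed by a smaller experiment in which the scheme has already forgotten something.

**Theorem 3.** There is an absolute integer $C_0$ with the following property. Let $m=n\le M$ and $F=M^{C_0}$. Let $k,D\ge1$ satisfy $kD<n$, and suppose that $\mathbb R^k$ contains unit vectors $\omega_1,\dots,\omega_F$ with
$$
|\omega_i^\top\omega_j|\le\mu\quad(i\ne j),\qquad 0<\mu<1.
$$
Then, for every recursive scheme of size $M$ and every $1\le\kappa<\mu^{-D}$, there is a noise-free trajectory of $x^+=2x+u$, of length $T\le2(F+1)^D+2n$, such that:

1. for any weights and constraints, the data are informative at level $\kappa\varepsilon$ for all $x_0$ near the origin;
2. $\hat\Sigma_T$ has no certificate for any control task.

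In particular, the conservatism is at least $\mu^{-D}$.

**Proof.** Choose $1<\lambda<\gamma<1/\mu$ and $1<\beta\le2$ with $\kappa\beta<\lambda^D$. Put $\rho=(1-\gamma\mu)/(2\gamma)\in(0,\tfrac12)$.

*Step 1: probes.* Start at $x=0$. A *probe* $v\in\mathbb R^n$ consists of the two inputs $\varepsilon v$ and $-2\varepsilon v$. They move the state to $\varepsilon v$ and back to $0$. For $f\in\mathbb R^n$, let $\Theta_f$ be the system with
$$
A=2I+e_1f^\top,\qquad B=I.
$$
It is consistent with both samples of the probe exactly when $|v^\top f|\le1$. We identify a probe with the linear function $f\mapsto v^\top f$.

We follow the *current set*
$$
\mathcal C=\{f:\ \|f\|\le\beta,\ \Theta_f\in\hat\Sigma_t\}.
$$
It is convex and has size at most $3M$ in any linear coordinates. By (5), a probe $v$ preserves all its points with $|v^\top f|\le1$.

*Step 2: multiplying the losses.* We prove the following for $l=0,\dots,D$.

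> **Claim.** Let $(h,\phi)\in\mathbb R^{n-lk}\times\mathbb R^{lk}$ be linear coordinates for $f$. Let $\mathcal P\subset\mathbb R^{n-lk}$ have at most $2(2kF)^{D-l}$ points, and let $g$ be a linear function of $h$ with $|g|\le1$ on $\mathcal P$. Suppose that, after some sequence of probes, $\mathcal C\supseteq\mathcal P\times[-1,1]^{lk}$. Then there are at most $(F+1)^l$ further probes, and linear coordinates $(h,\phi')$ with the same $h$, such that:
>
> (a) $\lambda^lg$ lies in the absolutely convex hull of these probes;
>
> (b) afterwards, $\mathcal C\supseteq\mathcal P\times[-1,1]^{lk}$ in the new coordinates.

Thus the data imply $|g|\le\lambda^{-l}$, while the scheme still retains systems above every point of $\mathcal P$.

For $l=0$, use the single probe $g$. For $l\ge1$, split $\phi=(\psi,\chi)$ with $\psi\in\mathbb R^k$. For $i=1,\dots,F$, define
$$
g_i=2\gamma\,\omega_i^\top\psi,\qquad
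\mathcal P_i=\big\{(h,\ \tfrac12g(h)\omega_i\pm\rho e_j):\ h\in\mathcal P,\ 1\le j\le k\big\}.
$$
Then $\mathcal P_i\subseteq\mathcal P\times[-1,1]^k$. On $\mathcal P_i$ we have $|g_{i'}|\le\gamma\mu+2\gamma\rho=1$ for every $i'\ne i$.

For each subset $\mathcal I\subseteq\{1,\dots,F\}$, consider the following continuation of the experiment. Apply the claim at level $l-1$ once for each $i'\in\mathcal I$, in turn. Each time, use $(h,\psi)$ in place of $h$, the function $g_{i'}$, and the point set $\bigcup_{i\notin\mathcal I}\mathcal P_i$. Conclusion (b) of one application supplies the hypothesis of the next.

Let $\mathcal C_{\mathcal I}\subset\mathbb R^n$ be the resulting current set, written in the resulting coordinates $(h,\psi,\chi_{\mathcal I})$. It contains
$$
\mathcal Y_i:=\mathcal P_i\times\{-1,1\}^{(l-1)k}\qquad\text{for every }i\notin\mathcal I.
$$
As sets of coordinate vectors, the $\mathcal Y_i$ do not depend on $\mathcal I$. Their union $\mathcal Y$ has at most $2^{n+1}(2nF)^n$ points.

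Suppose that $\mathcal Y_i\not\subseteq\mathcal C_{\mathcal I}$ whenever $i\in\mathcal I$. Then $\mathcal C_{\mathcal I}\cap\mathcal Y$ determines $\mathcal I$, and Lemma 4 gives
$$
F\le M^C\big(n+2+n\log_2(2nF)\big).
$$
This is false for $F=M^{C_0}$ if $C_0$ is a sufficiently large absolute constant. Hence there are $\mathcal I$ and $i\in\mathcal I$ with $\mathcal Y_i\subseteq\mathcal C_{\mathcal I}$. We carry out this continuation.

Put $\psi'=\psi-\frac12g(h)\omega_i$. By convexity, the current set contains all points with
$$
h\in\mathcal P,\qquad\|\psi'\|_1\le\rho,\qquad\|\chi_{\mathcal I}\|_\infty\le1.
$$
Apply one more probe,
$$
v=a\,\omega_i^\top\psi',\qquad a=\frac{2\lambda^l}{1-\lambda/\gamma}.
$$
Since $g_i=\gamma g+2\gamma\omega_i^\top\psi'$, we have
$$
\lambda^lg=\frac\lambda\gamma\,\big(\lambda^{l-1}g_i\big)-\Big(1-\frac\lambda\gamma\Big)v.
$$
As $i\in\mathcal I$, the function $\lambda^{l-1}g_i$ lies in the absolutely convex hull of the probes just used. This proves (a).

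Among the points above, the last probe preserves those with $\|\psi'\|_1\le\rho':=\min(\rho,1/a)$. So (b) holds with $\phi'=(k\psi'/\rho',\chi_{\mathcal I})$. At most $F(F+1)^{l-1}+1\le(F+1)^l$ probes were used, which proves the claim.

*Step 3: the experiment.* Apply the claim at time zero with $l=D$. Take
$$
h=(f_1,\dots,f_{n-Dk}),\qquad\mathcal P=\{\pm e_1\},\qquad g=f_1.
$$
Let $\phi$ be the remaining entries of $f$, multiplied by a constant so large that $\mathcal P\times[-1,1]^{Dk}$ lies in the ball $\|f\|\le\beta$.

Afterwards, $\lambda^De_1$ lies in the absolutely convex hull of the probes. Moreover, $\mathcal C$ contains the two points $\pm f^*$ with coordinates $(\pm e_1,0)$. They satisfy $f_1^*=1$ and $\|f^*\|\le\beta$.

Finish with the probes $a'(e_j-f_j^*e_1)$, $j=2,\dots,n$, where $a'>0$ is large. They are orthogonal to $f^*$, so $\Theta_{\pm f^*}\in\hat\Sigma_T$.

*Step 4: the data are informative.* Take any system in $\Sigma_{\mathcal D}(\kappa\varepsilon)$ and put $A_K=A-2B$. The second sample of each probe $v$ gives $\|A_Kv\|\le\kappa$. The first column of $I-e_1f^{*\top}$ is zero, and its other columns are $e_j-f_j^*e_1$. Therefore
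$$
\|A_K\|\le\|A_Ke_1f^{*\top}\|+\|A_K(I-e_1f^{*\top})\|\le\frac{\kappa\beta}{\lambda^D}+\frac{\kappa\sqrt n}{a'}=:\vartheta,
$$
and $\vartheta<1$ for large $a'$.

Take $K=-2I$ and $N=\nu I$, with $\nu>0$ so small that the constraint inequalities in (3) hold. Choose $\alpha$ with $(1-\vartheta^2)(\alpha/\nu)I\succ Q+4R$. This is a certificate whenever $\|x_0\|^2\le\nu$.

*Step 5: the scheme fails.* Suppose that $\hat\Sigma_T$ has a certificate. By (4), both matrices $2I+K\pm e_1f^{*\top}$ are strict contractions in the norm defined by $P$. So is half their difference, $e_1f^{*\top}$. But this matrix has the eigenvalue $f_1^*=1$, a contradiction. ∎

Theorems 2 and 3 together answer Problem 1.

**Theorem 4.** Let $m=n\ge3$ and $M\ge n$.

(i) If $n$ is sufficiently large and $n^3\le M\le2^{cn}$, then
$$
c\,\frac n{\log M}\le\log\kappa^*(n,M)\le C\,\frac{n(\log\log M)^2}{\log M}.
$$
The upper bound also holds if the certificate must be obtained from program (6).

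(ii) For $1\le D<n$, every recursive scheme of size $M$ has conservatism at least $\big(cn/(D\log M)\big)^{D/2}$, already on data of length at most $M^{CD}$.

(iii) For $0<\delta\le1/16$, conservatism $1+\delta$ is attainable with size $(n/\delta)^{Cn}$ and requires $M\ge\delta^{-cn}$. In particular, no recursive scheme of finite size is lossless.

**Proof.** Draw $F$ independent uniform vectors from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, the probability that some pair has inner product above $\mu$ in modulus is less than $F^2e^{-k\mu^2/2}$. The vectors required by Theorem 3 therefore exist whenever $k\ge4\mu^{-2}\ln F$.

For the lower bound in (i), take $\mu=\frac12$, $k=\lceil16\ln F\rceil$ and $D=\lfloor(n-1)/k\rfloor$. For (ii), take $k=\lfloor(n-1)/D\rfloor$ and $\mu^2=4\ln F/k$. If this gives $\mu\ge1$, the claim is trivial.

For the upper bound in (i), use Theorem 2 with $\delta=1$ and $k=\lfloor c\log M/\log\log M\rfloor$. For small $c$ and large $n$, the size is at most $6n^2M^{1/4}\le M$. Moreover,
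$$
\log\kappa_0=O\big((n/k)\log2k\big)=O\big(n(\log\log M)^2/\log M\big).
$$
Program (6) adds $\frac12\log p$, which this bound absorbs because $\log M\le n$.

For (iii), the upper bound is Theorem 2 with $k=p$. For the lower bound, take $D=1$, $k=n-1$ and $\mu=1/(1+2\delta)$. Choose a maximal family of unit vectors $\omega_i$ with pairwise inner products at most $\mu$ in modulus. The double caps $\{y:|\omega_i^\top y|>\mu\}$ cover the unit sphere. Each has normalized measure at most $(1-\mu^2)^{(k-1)/2}\le(4\delta)^{(n-2)/2}$. So the family has at least $(4\delta)^{-(n-2)/2}$ members. By Theorem 3, conservatism below $1+2\delta$ forces $M^{C_0}$ to exceed this number. ∎

**Remark 3.** The exponential loss is not caused by the common Lyapunov function. In Step 3, use $\mathcal P=\{\pm ne_1\}$, $g=f_1/n$ and the ball of radius $n\beta$, and replace $f^*$ by $f^*/n$ in the final probes. The data are then informative at level $\kappa\varepsilon$ for any prescribed $\kappa<\mu^{-D}/n$. The enclosure contains two systems whose closed-loop traces differ by $2n$ for every $K$. No static linear gain stabilizes both.

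**Remark 4.** The repeated rescaling in Step 2 makes the signals extremely large relative to $\varepsilon$. The selection rule of Woodruff and Yasuda (2022) shows that this is unavoidable.

Suppose that $\|\Theta\|\le\bar\theta$ is known, and put $\Gamma=\bar\theta\max_t\|s_t\|/\varepsilon$. Start from $G=(\varepsilon/\bar\theta)^2I$, and add $ss^\top$ only if $s^\top G^{-1}s>1$. Each addition at least doubles $\det G$. The number $q$ of additions thus satisfies $2^q\le(1+q\Gamma^2/p)^p$, so $q=O(p\log(2+\Gamma))$. Every sample satisfies $ss^\top\preceq G$. Hence $\mathcal E_{G/(q+1)}$ contains the true system and lies in $\Sigma_{\mathcal D}(\sqrt{q+1}\,\varepsilon)$.

A bound on the plant alone does not help, since the proof of Theorem 3 only needs $\hat\Sigma_0$ to contain the systems within distance 2 of the true one.

## 6. Example

Consider $x^+=2x+u$ with $n=m=1$ and $\varepsilon=0.1$. Starting from $x=0$, apply the inputs $1,-2,0,0,\dots$ and let the noise be zero. For every $T\ge2$, the consistent systems are those with
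$$
|B-1|\le0.1,\qquad|A-2B|\le0.1.
$$
For small $x_0$, the gain $K=-2$ shows that the data are informative at every level below $1$.

Updating the full Gram matrix with the summed noise bound gives the enclosure
$$
(B-1)^2+(A-2B)^2\le T/100.
$$
From $T=100$ on, it contains $(A,B)=(1,1)$ and $(3,1)$, which have no common stabilizing gain. A sliding window also fails once it has dropped the first two samples.

Theorem 2 with $k=p=3$ and $\delta=1$ gives $\kappa_0=2$. Since $\sqrt p\,\kappa_0\varepsilon\approx0.35<1$, program (6) remains feasible for all $T\ge2$.

## 7. Conclusions and Outlook

Under bounded noise, a recursive LMI-based design can keep both its size and its conservatism independent of the data, but the two cannot both be small. For $n$ states and $n$ inputs, and in the range of Theorem 4(i), the best product $\log\kappa\cdot\log M$ has order $n$, up to a factor $(\log\log M)^2$. The loss comes from processing the data recursively. It falls to about $\sqrt n$ if the data are processed offline, or if the guarantee may depend on a bound on the plant and on the signal-to-noise ratio.

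Several questions remain open. We do not know whether the factor $(\log\log M)^2$ can be removed, or whether the lower bound extends to single-input plants and randomized schemes. The update in Section 4 assumes exact arithmetic and has large constants, so a practical version needs further work.
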